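\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Proof of an Eigenvalue Bound for Saddle-Point Matrices with Semidefinite Leading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bradley--Greif lower bound on the positive eigenvalues of a symmetric saddle-point matrix with a positive semidefinite leading block, a constraint block of full row rank, and a zero trailing block. The proof projects one vector onto two subspaces and applies the Cauchy--Schwarz inequality. It uses no inverses, no augmentation parameter, and no case distinction on the rank. It also allows the spectrum of the leading block to be split at any index.
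\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive semidefinite, let $B\in\mathbb{R}^{m\times n}$ have rank $m$, where $1\le m<n$, and form the saddle-point matrix
\[
\sK=\begin{bmatrix} A & B^T\\ B & 0\end{bmatrix}.
\]
These hypotheses are in force in all that follows. Bradley and Greif \cite[Theorem~8]{bg23} proved that every positive eigenvalue $\lambda$ of $\sK$ satisfies
\begin{equation}
\label{eq:bg}
\lambda\ \ge\ \min\left\{\mu_{n-m}(1-\cos\theta),\ \sigma_{\min}\sqrt{1-\cos\theta}\right\}.
\end{equation}
Here $\mu_{n-m}$ is the $(n-m)$-th largest eigenvalue of $A$, $\sigma_{\min}$ is the smallest singular value of $B$, and $\theta$ is the smallest principal angle between $\range(B^T)$ and the span of the $n-m$ leading eigenvectors of $A$. Their theorem also expresses $\theta$ as an angle with $\ker(B)$.

Their proof, the only one we know of, relates $\sK^{-1}$ to the inverse of an augmented matrix and writes that inverse in block form. For $\rank(A)=n-m$ it then factors $A+\gamma B^TB$, finds the spectrum of the Gram matrix of the factor, and tunes $\gamma$. A further comparison handles the other ranks.

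\paragraph{Contribution of this paper} We replace these steps by one scalar identity and two scalar inequalities (Lemma~\ref{lem:id} and Theorem~\ref{thm:kernel}). The eigenvalue equation already contains an augmented block, with $\gamma=1/\lambda$, so nothing has to be inverted or tuned. The kernel form of the bound comes out for every splitting of the spectrum of $A$, and one splitting gives \eqref{eq:bg}.

The ingredients are known, and what we add is their combination. Eliminating one block of an eigenvector is the technique of Rusten and Winther \cite{rw92}; Veseli\'c and Veseli\'c \cite[Section~5]{vv15} use it for semidefinite $A$. Our estimate for two projections is the one behind Kitaev's geometric lemma \cite[Lemma~14.4]{ksv02}, which bounds a sum of two semidefinite matrices from below through the angle between their kernels; see also Kaur and Lui \cite{kl23}. We prove everything we use. Among related bounds, that of Ruiz et al.\ \cite{rst18} involves principal angles for definite $A$, and Krendl et al.\ \cite{ksz13} give a sharp one in terms of $\|A\|$, $\sigma_{\min}$ and the coercivity constant of $A$ on $\ker(B)$.

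\paragraph{Notation} All norms are 2-norms. The eigenvalues of $A$ are $\mu_1\ge\dots\ge\mu_n\ge0$, and $u_1,\dots,u_n$ is any corresponding orthonormal basis of eigenvectors. The extreme eigenvalues of a symmetric matrix $M$ are $\mu_{\min}(M)$ and $\mu_{\max}(M)$. The cosine of the smallest principal angle between two nonzero subspaces is the largest inner product of a unit vector of one with a unit vector of the other. It equals $\|X_1^TX_2\|$ when the columns of $X_1$ and $X_2$ are orthonormal bases of the subspaces. For $1\le k<n$ we put
\[
\sN_k=\spn\{u_{k+1},\dots,u_n\},
\]
and we write $\psi_k$ for the smallest principal angle between $\sN_k$ and $\ker(B)$. Statements of \cite{bg23} are numbered as in its arXiv version.

\paragraph{Outline} Section~\ref{sec:id} derives the identity, and Section~\ref{sec:angles} proves the angle bounds. Section~\ref{sec:examples} evaluates them on two small matrices, and Section~\ref{sec:conclusions} concludes.

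\section{Lower positive eigenvalue bounds from a scalar identity}
\label{sec:id}

The classical bound of Rusten and Winther \cite[Lemma~2.1]{rw92} is $\lambda\ge\mu_n$, which is empty when $A$ is singular. It amounts to discarding the last term of the following identity. We will keep that term.

\begin{lemma}
\label{lem:id}
For each positive eigenvalue $\lambda$ of $\sK$ there is a unit vector $x\in\mathbb{R}^n$ such that
\begin{equation}
\label{eq:id}
\lambda=x^TAx+\frac{\|Bx\|^2}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
An eigenvector $(x,y)$ satisfies $Ax+B^Ty=\lambda x$ and $Bx=\lambda y$. Thus $y=Bx/\lambda$, so $x\ne0$ and we may take $\|x\|=1$. Multiply the first equation by $x^T$.
\end{proof}

\paragraph{Remark.} Although we will not need it, the augmentation bound \cite[Theorem~3]{bg23} follows at once. Let $W\in\mathbb{R}^{m\times m}$ be symmetric positive semidefinite. If $\mu_{\max}(W)\le1/\lambda$, then \eqref{eq:id} gives $\lambda\ge x^T(A+B^TWB)x$. Hence, with $1/0=\infty$, in every case
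\[
\lambda\ge\min\left\{\mu_{\min}(A+B^TWB),\ 1/\mu_{\max}(W)\right\}.
\]

\section{Angle-based bounds}
\label{sec:angles}

The first term on the right of \eqref{eq:id} is small compared with $\mu_k$ only if $x$ is near $\sN_k$, and the second is small only if $x$ is near $\ker(B)$. The angle $\psi_k$ limits how near a unit vector can be to both.

\subsection{Bounds for an arbitrary index $k$}

\begin{theorem}
\label{thm:kernel}
For every $k$ with $1\le k<n$, each positive eigenvalue $\lambda$ of $\sK$ satisfies
\[
\lambda\ \ge\ \min\left\{\mu_k(1-\cos\psi_k),\ \sigma_{\min}\sqrt{1-\cos\psi_k}\right\}.
\]
\end{theorem}

\begin{proof}
Take $x$ from Lemma~\ref{lem:id}, and let $p$ and $q$ be its orthogonal projections onto $\sN_k$ and $\ker(B)$. Put $c=\cos\psi_k$ and $s=\|p\|^2+\|q\|^2=x^T(p+q)$. By the Cauchy--Schwarz inequality and the definition of $\psi_k$,
\begin{equation}
\label{eq:cs}
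s^2\le\|p+q\|^2\le s+2c\,\|p\|\,\|q\|\le(1+c)\,s,
\end{equation}
so $s\le1+c$. Expanding $x$ in eigenvectors of $A$ gives $x^TAx\ge\mu_k(1-\|p\|^2)$. Since $x-q$ is orthogonal to $\ker(B)$, we also have $\|Bx\|^2=\|B(x-q)\|^2\ge\sigma_{\min}^2(1-\|q\|^2)$. Inserting both in \eqref{eq:id},
\begin{equation}
\label{eq:chain}
\lambda\ \ge\ \min\left\{\mu_k,\frac{\sigma_{\min}^2}{\lambda}\right\}(2-s)\ \ge\ \min\left\{\mu_k,\frac{\sigma_{\min}^2}{\lambda}\right\}(1-c).
\end{equation}
Therefore $\lambda\ge\mu_k(1-c)$ or $\lambda^2\ge\sigma_{\min}^2(1-c)$.
\end{proof}

The bound \eqref{eq:bg} can vanish for an invertible $\sK$; see Section~\ref{sec:examples}. When $A$ is singular, splitting at its rank avoids this.

\begin{corollary}
\label{cor:rank}
If $A$ is singular and $\sK$ is invertible, then the bound of Theorem~\ref{thm:kernel} with $k=\rank(A)$ is strictly positive.
\end{corollary}

\begin{proof}
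Invertibility forces $\ker(A)\cap\ker(B)=\{0\}$. In particular $A\neq0$, so $1\le k<n$ and $\mu_k>0$. Since $\sN_k=\ker(A)$, we also have $\cos\psi_k<1$.
\end{proof}

\subsection{Bounds when $k=n-m$}

For $k=n-m$, Theorem~\ref{thm:kernel} is already the kernel form of the theorem of Bradley and Greif. The range form follows from the classical equality of the two angles (see, e.g., \cite{kja10}). That equality is used without proof in \cite{bg23}; we include the standard argument.

\begin{theorem}[{Bradley and Greif \cite[Theorem~8]{bg23}}]
\label{thm:bg}
Let $\theta$ be the smallest principal angle between $\spn\{u_1,\dots,u_{n-m}\}$ and $\range(B^T)$. Then $\theta=\psi_{n-m}$, and every positive eigenvalue of $\sK$ satisfies \eqref{eq:bg}.
\end{theorem}

\begin{proof}
Let $U=[u_1,\dots,u_{n-m}]$ and $Y=[u_{n-m+1},\dots,u_n]$, and let the columns of $V$ and $Z$ be orthonormal bases of $\range(B^T)$ and $\ker(B)$. The matrix $M=U^TZ$ is square, so
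\[
MM^T=I-(U^TV)(U^TV)^T\quad\text{and}\quad M^TM=I-(Y^TZ)^T(Y^TZ)
\]
have the same smallest eigenvalue. That is, $1-\cos^2\theta=1-\cos^2\psi_{n-m}$. Now apply Theorem~\ref{thm:kernel} with $k=n-m$.
\end{proof}

When $\rank(A)=n-m$, the space $\sN_{n-m}$ is $\ker(A)$ and $\mu_{n-m}$ is the least positive eigenvalue of $A$. Theorem~\ref{thm:bg} then reduces to \cite[Theorem~6 and Corollary~7]{bg23}.

\paragraph{Remark.} A reader who wants only \eqref{eq:bg} can skip both \eqref{eq:cs} and the equality of angles. For $k=n-m$, the factor $2-s$ in \eqref{eq:chain} is $\|G^Tx\|^2$ with $G=[U\ \ V]$. The definition of $\theta$ gives $\|Ua+Vb\|^2\ge(1-\cos\theta)(\|a\|^2+\|b\|^2)$ for all $a$ and $b$. Since $G$ is square, $G^T$ has the same smallest singular value, and so $2-s\ge1-\cos\theta$. This is the part of \cite[Lemma~5]{bg23} that the bound requires.

\section{Examples}
\label{sec:examples}

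Both matrices below are taken from \cite{bg23} and can be checked by hand.

First let $A=\diag(1,0)$ and $B=[\cos\psi\ \ \sin\psi]$ with $0<\psi<\pi/2$. Then $\psi_1=\psi$, and the bound is $1-\cos\psi$. The eigenvalues of $\sK$ solve $\lambda(1+\lambda-\lambda^2)=\sin^2\psi$. This equation has a root in $(0,1)$, and any such root is at most $\sin^2\psi\le2(1-\cos\psi)$. The bound is thus within a factor of two of the smallest positive eigenvalue.

Next let $0<\alpha<1$ and
\[
A=\diag(1,\alpha,0),\qquad B=\begin{bmatrix}0&0&1\\1&0&0\end{bmatrix},
\]
so that $\sK$ is invertible, $\sigma_{\min}=1$ and $\ker(B)=\spn\{e_2\}$. For $k=n-m=1$ we have $e_2\in\sN_1$, and \eqref{eq:bg} gives zero, as Bradley and Greif observe. For $k=\rank(A)=2$ we have $\sN_2=\spn\{e_3\}$ and $\psi_2=\pi/2$, so Theorem~\ref{thm:kernel} gives $\lambda\ge\alpha$. This is exact, because $(e_2,0)$ is an eigenvector of $\sK$ with eigenvalue $\alpha$.

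\section{Conclusions}
\label{sec:conclusions}

For semidefinite $A$ and $B$ of full row rank, the Bradley--Greif bound follows from the identity \eqref{eq:id} and the inequalities \eqref{eq:cs} and \eqref{eq:chain}. The index $n-m$ matters only in passing from kernels to ranges. In the kernel form one may take the largest of the bounds over $1\le k<n$, and that value is positive whenever $A$ is singular and $\sK$ is invertible.

\end{document}
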